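# Minimax estimation of kernel-based sensitivity indices – The role of the output kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity indices based on the maximum mean discrepancy (MMD) are often estimated from one given sample. We determine how accurately this can be done when smoothness is assumed of the simulator only. The output is scalar and $s$-Hölder in $a$ inputs of interest, uniformly in a remaining independent source of randomness. The kernel is translation invariant, with $k(0)-k(t)\asymp|t|^\beta$ near zero and $0<\beta\le2$. When the distribution of the inputs on the cube is unknown, we prove that the minimax error is $n^{-\min(1/2,\,\beta s/a)+o(1)}$, and we obtain a central limit theorem when $\beta s>a/2$. The Laplace kernel thus needs twice as much smoothness as the Gaussian kernel, whereas the Matérn $3/2$ kernel needs no more. When the inputs are known to be uniform, we find the minimax exponent of the worst kernel of each order $\beta$. In high dimension it is constant for $1\le s\le2$, and for $s\ge2$ it equals the exponent for unknown inputs. For individual kernels with $\beta<2$ and uniform inputs, we obtain the exponent when $s\le1$, and bounds which differ by at most one derivative when $s>1$.

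## 1 Introduction

Da Veiga (2021) showed that sensitivity indices built on the MMD have an ANOVA decomposition, and used them to define Shapley effects which account for the whole output distribution. He proposed rank and nearest-neighbor estimators which need only one input/output sample. Among the questions he left open are the bias of these estimators, the existence of a central limit theorem, and the tuning of the kernel. We show here that these questions are linked: the output kernel determines the best achievable rate, and hence whether a $\sqrt n$ limit theorem can hold uniformly.

Given-data estimation has progressed considerably. Nearest-neighbor estimators were analyzed by Broto et al. (2020), Deb et al. (2020) and Azadkia and Chatterjee (2021), and the fluctuations of rank estimators by Chhaibi et al. (2026). For the Sobol' index of $a$ inputs, Da Veiga et al. (2023) prove a central limit theorem when the regression function and the input density have smoothness above $a/2$. For the Cramér–von Mises index, Azadkia et al. (2025) remove the nearest-neighbor bias when the conditional distribution function has $\lfloor a/2\rfloor+1$ bounded derivatives. Dette and Han (2026) build estimators from efficient influence functions. In the background is the theory of quadratic functionals, with its exponent $\min\{1/2,4s/(4s+a)\}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Laurent, 1996). The effect of a rough design density is studied by Robins et al. (2008) and Aronow and Lopatto (2026).

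Applied to a kernel index, this theory requires a smooth conditional embedding. A smooth simulator need not provide one. Already for a sum of two uniform inputs, the conditional distribution function given one of them has a kink. For a linear model without noise, the conditional embedding is only as smooth as the feature map of the kernel.

We therefore assume only that the simulator is $s$-Hölder in the inputs of interest. For scalar outputs and translation-invariant kernels with $k(0)-k(t)\asymp|t|^\beta$, our main result is that the minimax exponent under an unknown input distribution is

$$\min\{1/2,\ \beta s/a\}.$$

The upper bound holds even when the conditional embedding is far less smooth than the simulator. It uses the fact that this embedding is an average of curves, each of which becomes smooth once an unknown phase is removed. We also determine the exponent for known uniform inputs and the worst kernel of order $\beta$.

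Section 2 sets out the model. Section 3 states the rates and their consequences, and Section 4 constructs the estimators. All proofs are in the appendix.

## 2 Given-data sensitivity analysis

Let $Y=\eta(X_1,\dots,X_d)$ be a real output, let $A$ be a proper subset of the inputs of size $a\ge1$, and write $U=\mathbf X_A\in[0,1]^a$. We observe $n\ge2$ independent copies $(U_i,Y_i)$ of $(U,Y)$. Constants $c,C>0$ may change from line to line. They never depend on $n$ or on the distribution of $(U,Y)$.

### 2.1 MMD-based indices

The output kernel is $k(y-y')$, where

$$k(t)=\int_{[0,\infty)}\cos(\omega t)\,\Lambda(d\omega)$$

for a finite positive measure $\Lambda$. Put $D(t)=k(0)-k(t)$. Let $\psi$ be the feature map, $\mu=\mathbb E\psi(Y)$ and $\mu(u)=\mathbb E[\psi(Y)\mid U=u]$. The unnormalized index of the group $A$ is

$$\mathcal S_A=\mathbb E\,\mathrm{MMD}^2(\mathrm P_Y,\mathrm P_{Y|U})=\mathrm{MMD}^2_{\rm tot}-\tau,$$

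where

$$\mathrm{MMD}^2_{\rm tot}=\mathbb E\|\psi(Y)-\mu\|^2,\qquad \tau=\mathbb E\|\psi(Y)-\mu(U)\|^2=\mathbb E D(Y-Y').$$

Here $Y'$ is a conditionally independent copy of $Y$ given $U$. The ANOVA terms, total indices and Shapley effects of Da Veiga (2021) are linear combinations of the ratios $\mathcal S_A/\mathrm{MMD}^2_{\rm tot}$.

The empirical version $\widehat{\mathrm{MMD}}{}^2_{\rm tot}=n^{-2}\sum_{i,j}D(Y_i-Y_j)$ has mean absolute error at most $Cn^{-1/2}$. The difficulty lies in $\tau$.

### 2.2 Assumptions

Let $\|f\|_s$ be the maximum of the sup norms of the partial derivatives of $f$ of order less than $s$, and of the $(s-\lceil s\rceil+1)$-Hölder seminorms of those of order $\lceil s\rceil-1$. Let $\mathcal C^s$ be the unit ball of this norm on $[0,1]^a$.

**Assumption 1.** *$Y=F(U)$, where $F$ is a random element of $\mathcal C^s$ independent of $U$.*

If $\mathbf X_A$ and $\mathbf X_{-A}$ are independent, take $F=\eta(\cdot,\mathbf X_{-A})$ and rescale the output. The other inputs may be numerous, categorical, or the seed of a stochastic simulator. Dependence between the two groups is covered when $\mathbf X_{-A}$ is a sufficiently smooth function of $\mathbf X_A$ and of an independent variable.

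**Assumption 2.** *For some $\beta\in(0,2]$, $D(t)\le C|t|^\beta$ for all $t$.*

**Assumption 3.** *With the same $\beta$, $D(t)\ge c|t|^\beta$ near $0$.*

The minimax risk is

$$R_n(k)=\inf_{\widehat{\mathcal S}}\ \sup\ \mathbb E|\widehat{\mathcal S}-\mathcal S_A|,$$

with the supremum over all laws of $U$ and $F$ allowed by Assumption 1. We write $R_n^{\rm unif}(k)$ when $U$ is required to be uniform.

**Remark 1.** Recording the other inputs does not lower these risks, since no regularity in them is assumed. Indeed, cut the range of one continuous input into $T$ equiprobable intervals, assign an independent copy of $F$ to each, and let $T\to\infty$. The index converges to that of $F$, and with probability tending to one no copy is observed twice.

## 3 Minimax rates

### 3.1 Unknown input distribution

**Theorem 1 (Minimax rate).** *Under Assumptions 1 and 2,*

$$R_n(k)\le C(\log n)^4\,n^{-\min(1/2,\,\beta s/a)}.$$

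*If Assumption 3 also holds, then*

$$R_n(k)=n^{-\min(1/2,\,\beta s/a)+o(1)}.$$

*This equality remains true if $U$ is required to have a density with values in $[1/3,3]$.*

The proof is given in Appendix A.4. For the Gaussian kernel, $\mu(\cdot)$ is itself $s$-Hölder, and $2s/a$ is the exponent familiar from variance estimation on a grid (Cai et al., 2009). For kernels of limited smoothness there is no such reduction.

Above the threshold, one can do as well as if the conditional embedding were known.

**Theorem 2 (Central limit theorem).** *Let Assumptions 1 and 2 hold with $\beta s>a/2$. There is an estimator such that, whatever the law of $U$,*

$$\widehat{\mathcal S}_A=\frac1n\sum_{i=1}^n\Big\{\|\psi(Y_i)-\mu\|^2-\|\psi(Y_i)-\mu(U_i)\|^2\Big\}+o_{\mathbb P}(n^{-1/2}).$$

*In particular, $\sqrt n(\widehat{\mathcal S}_A-\mathcal S_A)$ has a centered, possibly degenerate, normal limit.*

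The proof is given in Appendix A.5. The expansions hold jointly over $A$, so the delta method gives the following.

**Corollary 1.** *Suppose that $Y$ is a function of $\mathbf X$, that $\mathrm{MMD}^2_{\rm tot}>0$, and that the hypotheses of Theorem 2 hold for every nonempty proper subset $A$. Then one sample of $(\mathbf X,Y)$ yields jointly $\sqrt n$-asymptotically normal estimators of all MMD-based ANOVA indices, total indices and Shapley effects.*

### 3.2 Known input distribution

When $U$ is uniform, unusually close pairs of observations can be exploited. Define

$$\sigma(s)=\begin{cases}2s,&s\le1,\\ 2,&1\le s\le2,\\ s,&s\ge2,\end{cases}\qquad \rho=\min\Big\{\frac12,\ \frac{4s}{4s+a},\ \frac{\beta\sigma(s)}a\Big\}.$$

**Theorem 3 (Worst kernel of a given order).** *Under Assumptions 1 and 2, $R_n^{\rm unif}(k)\le C(\log n)^4n^{-\rho}$. The kernel*

$$k_\beta(t)=e^{-|t|^\beta}+\sum_{j\ge1}j^{-2}2^{-j\beta}\cos(2^jt)$$

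*satisfies Assumptions 2 and 3, and $R_n^{\rm unif}(k_\beta)=n^{-\rho+o(1)}$ for all $s$ and $a$.*

The proof is given in Appendix A.6. For $\beta=1$, the smoothness needed for $\rho=1/2$ is $a/4$ when $a\le4$, and it jumps to $a/2$ when $a\ge5$.

With known inputs, $\beta$ alone does not determine the exponent of a particular kernel. For the Gaussian kernel, bound (7) below gives the classical exponent $\min\{1/2,4s/(4s+a)\}$, which can exceed $\rho$. When $\beta<2$, however, no kernel gains more than one derivative.

**Theorem 4 (Individual rough kernels).** *Under Assumptions 1–3 with $\beta<2$,*

$$R_n^{\rm unif}(k)\ge n^{-\rho'-o(1)},\qquad \rho'=\min\Big\{\frac12,\ \frac{4s}{4s+a},\ \frac{\beta(s+\min(s,1))}a\Big\}.$$

The proof is given in Appendix A.7. We have $\rho'=\rho$ when $s\le1$. We do not close the gap for $s>1$.

The exponents in Theorems 1, 3 and 4 also hold for the normalized index, over models with $\mathrm{MMD}^2_{\rm tot}\ge c$ for a sufficiently small $c>0$. See Appendix A.3.

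### 3.3 Consequences for sensitivity analysis

**Choice of the kernel.** Theorems 1 and 2 give the following table. On $[-1,1]$ the energy kernel defines the same indices as $(1-|t|/2)_+$, so it is covered.

| Kernel | $\beta$ | Exponent, unknown inputs | Limit theorem for |
|---|---|---|---|
| Gaussian; Matérn with $\nu>1$ | $2$ | $\min(1/2,2s/a)$ | $s>a/4$ |
| Matérn with $\nu<1$ | $2\nu$ | $\min(1/2,2\nu s/a)$ | $s>a/(4\nu)$ |
| Laplace; energy | $1$ | $\min(1/2,s/a)$ | $s>a/2$ |

**Nearest-neighbor bias.** The nearest-neighbor method estimates $\tau$ by averaging $D(Y_i-Y_{N(i)})$, where $U_{N(i)}$ is closest to $U_i$. Take $U$ uniform and $F(u)=u_1/2$, so that $\tau=0$. The nearest neighbor lies at distance at least $cn^{-1/a}$ with probability at least $1/2$. By Assumption 3 and symmetry between coordinates, the bias is at least $cn^{-\beta/a}$. The method is therefore suboptimal whenever $s>1$ and $a>2\beta$.

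**The Cramér–von Mises index.** If $Y$ has a continuous distribution function $G$, this index is $\xi=1-3\mathbb E|G(Y)-G(Y')|$ (Dette et al., 2013; Gamboa et al., 2018). It is also the limit of the Azadkia–Chatterjee coefficient. Its kernel depends on the unknown $G$, but it behaves like the Laplace kernel.

**Proposition 1.** *Let $s\ge1$ and $L\ge12$. Over models satisfying Assumption 1, with an unknown input distribution and a density of $Y$ bounded by $L$, the minimax risk for $\xi$ is $n^{-\min(1/2,\,s/a)+o(1)}$.*

The proof is given in Appendix A.8.

## 4 Estimation

### 4.1 Reduction to one frequency

Fix $\omega\ge0$ and put $m_\omega(u)=\mathbb Ee^{\mathrm i\omega F(u)}$. Consider the vectors of $\mathbb C^n$

$$W=(e^{\mathrm i\omega Y_i})_i,\qquad m=(m_\omega(U_i))_i,\qquad \varepsilon=W-m.$$

Given the inputs, the $\varepsilon_i$ are independent, centered and bounded by $2$. With $\tau_\omega^\circ=\|\varepsilon\|^2/n$,

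$$\int\tau_\omega^\circ\,\Lambda(d\omega)=\frac1n\sum_i\|\psi(Y_i)-\mu(U_i)\|^2.\tag{1}$$

We will approximate $\tau_\omega^\circ$ by a statistic $\hat\tau_\omega$, and set

$$\widehat{\mathcal S}_A=\widehat{\mathrm{MMD}}{}^2_{\rm tot}-\int\hat\tau_\omega\,\Lambda(d\omega).$$

### 4.2 Quadratic forms with unit diagonal

If $M\succeq0$ has unit diagonal, the conditional mean of $W^*MW-\|\varepsilon\|^2$ is $m^*Mm\ge0$, whatever the variances of the $\varepsilon_i$. We want such a matrix which nearly annihilates $m$. It comes from a log-determinant problem of the kind used in covariance selection (Dempster, 1972).

**Lemma 1.** *Let $\Sigma\succeq0$ have diagonal entries at most $1/2$. Let $M=M(\Sigma)$ minimize $\operatorname{tr}(\Sigma M)-\log\det M$ over positive definite Hermitian matrices with unit diagonal. Then $M(0)=I$, and for any two such matrices $\Sigma,\Sigma'$,*

$$M\preceq2I,\qquad M\Sigma M\preceq M,\qquad \|M(\Sigma)-M(\Sigma')\|_F\le4\|\Sigma-\Sigma'\|_F.$$

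The proof is given in Appendix A.1.

Let $V_j\subset\mathbb C^n$ consist of the values at $U_1,\dots,U_n$ of functions which are polynomials of degree less than $s$ on each dyadic cube of side $2^{-j}$. These spaces are nested and $\dim V_j\le C2^{ja}$. Let $\Pi_j$ be the orthogonal projection onto $V_j$.

Let $J$ be the least integer with $2^{Ja}\ge n$. Put $\ell=J+1$ and $r=\min(s,a/4)$. For an integer $j_0\ge0$ with $H=2^{j_0a}<n$, define

$$\alpha=(H/n)^{2r/a},\qquad b_j=4^{-(j-j_0)r},\qquad \Gamma=\frac1{2\ell\alpha}\sum_{j=j_0}^Jb_j\,I_j\Pi_jI_j.\tag{2}$$

Here $I_j$ is the diagonal matrix with entries $\mathbf 1\{b_j(\Pi_j)_{ii}\le\alpha\}$. It removes the points of high leverage, so that $\Gamma_{ii}\le1/2$ for every design.

### 4.3 Minimization over phases

Let $j_0\ge0$ be the least integer with $2^{j_0s}\ge\omega$. If $H\ge n$, set $\hat\tau_\omega=0$. Otherwise proceed as follows.

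1. Take a $2^{-j_0s}$-net $\mathcal N\subset\mathcal C^s$ for the sup norm with $\log|\mathcal N|\le CH$. It exists because $\mathcal C^s$ has entropy at most $C\delta^{-a/s}$ at precision $\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).
2. For $f\in\mathcal N$, let $E_f=\operatorname{diag}(e^{\mathrm i\omega f(U_i)})$. Let $K$ be the power of two in $[1/\alpha,2/\alpha)$.
3. Return

$$\hat\tau_\omega=\frac1n\min_{f_1,\dots,f_K\in\mathcal N}W^*M\Big(\frac1K\sum_{l=1}^KE_{f_l}\Gamma E_{f_l}^*\Big)W.$$

**Proposition 2.** *Under Assumption 1, with $p=\min\{2,a/(2s)\}$ and uniformly in $\omega$,*

$$\mathbb E|\hat\tau_\omega-\tau^\circ_\omega|\le C(\log n)^3\min\Big\{1,\big((1\vee\omega)\,n^{-s/a}\big)^p\Big\}.$$

The proof is given in Appendix A.2. Optimizing quadratic estimators over a collection of models goes back to Laurent and Massart (2000), and the reduction to $K$ phases is Maurey's sampling argument (Pisier, 1981). A plain union bound over our collection would lose a power of $n$. The Lipschitz property in Lemma 1 allows us to chain instead.

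## 5 Conclusion

For scalar outputs and translation-invariant kernels of order $\beta$, the given-data exponent under an unknown input distribution depends only on $\beta s/a$. Roughness of the kernel thus has a cost which no bias correction can remove. Knowing that the inputs are uniform is worth at most one derivative when $\beta<2$, and nothing for the worst kernel when $s\ge2$.

Several questions remain. Our rates are determined only up to factors $n^{o(1)}$. The exponent of an individual kernel such as the Laplace kernel is open for uniform inputs and $1<s<a/2$ with $a\ge5$. The estimator of Section 4.3 uses $s$ and an exhaustive minimization, and we do not know an efficient algorithm with the same rate. Finally, the limit in Theorem 2 is degenerate when the index vanishes, so it does not give a test of nullity.

## A Proofs

### A.1 Proof of Lemma 1

The objective is strictly convex and tends to infinity at the boundary of a bounded set, so it has a unique minimizer. The first-order condition is $M^{-1}=\Sigma+\Delta$ with $\Delta$ real and diagonal. In particular $M(0)=I$.

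Since $(M^{-1})_{ii}\ge1/M_{ii}=1$, we have $\Delta\succeq I/2$. Hence $M^{-1}\succeq I/2$ and $M^{-1}\succeq\Sigma$, which give the first two inequalities.

Let $M'=M(\Sigma')$ and $B=M-M'$. As $B$ has zero diagonal,

$$\operatorname{tr}\big((\Sigma'-\Sigma)B\big)=\operatorname{tr}\big((M'^{-1}-M^{-1})B\big)=\operatorname{tr}(M'^{-1}BM^{-1}B)\ge\tfrac14\|B\|_F^2.$$

Cauchy–Schwarz gives the third. ∎

### A.2 Proof of Proposition 2

We have $H\le2^a(1\vee\omega)^{a/s}$, so the case $H\ge n$ is immediate. For $H<n$ we condition on the inputs and prove the bound $C\ell^3\alpha$, which suffices because $p=2r/s$.

Since $4r\le a$, the sequence $b_j^22^{ja}$ is nondecreasing. Also $b_J\le\alpha$. Therefore, for $j_0\le j\le J$,

$$b_j^2\dim V_j\le C\alpha^2n,\qquad \|\Gamma\|_F\le C\sqrt n,\qquad H\le\alpha^2n.\tag{3}$$

Call a vector $g$ *regular* if $g=\sum_{j=j_0}^Jg_j+g_\infty$, with $g_j\in V_j$, $\|g_j\|_\infty^2\le Cb_j$ and $\|g_\infty\|_\infty^2\le C\alpha$.

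**Lemma 2.** *Let $E_1,\dots,E_K$ be diagonal unitary matrices, let $g^1,\dots,g^K$ be regular, and let $0<\delta\le1$. Put $x=K^{-1}\sum_lE_lg^l$ and $\Sigma=\delta K^{-1}\sum_lE_l\Gamma E_l^*$. Then, for any $K\ge1$,*

$$x^*M(\Sigma)x\le C\ell^3\alpha n/\delta.$$

*Proof.* Since $\operatorname{tr}\Pi_j=\dim V_j$, the matrix $I_j$ removes at most $b_j\dim V_j/\alpha$ coordinates. By (3), $\|(I-I_j)g_j^l\|^2\le C\alpha n$. These pieces and the remainders $g^l_\infty$ contribute at most $C\ell\sqrt{\alpha n}$ to $\|M^{1/2}x\|$.

What is left of $x$ is the sum over $j$ of $x_j=K^{-1}\sum_lE_lI_jg_j^l$. For every vector $z$,

$$|z^*x_j|^2\le\frac{Cnb_j}K\sum_l\|\Pi_jI_jE_l^*z\|^2\le\frac{C\ell\alpha n}\delta\,z^*\Sigma z.$$

Take $z=Mx_j$ and use $M\Sigma M\preceq M$ to obtain $x_j^*Mx_j\le C\ell\alpha n/\delta$. The triangle inequality over the at most $\ell$ levels finishes the proof. ∎

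*A candidate with small bias.* For independent copies $F_1,\dots,F_K$ of $F$, the vector $x$ with coordinates $K^{-1}\sum_le^{\mathrm i\omega F_l(U_i)}$ satisfies $\mathbb E\|x-m\|^2\le n/K\le\alpha n$. Fix a realization with $\|x-m\|^2\le\alpha n$, and choose $f_l\in\mathcal N$ within $2^{-j_0s}$ of $F_l$.

Rescale any dyadic cube of side $2^{-j_0}$ to the unit cube. There, $\omega(F_l-f_l)$ has sup norm at most $1$ and top Hölder seminorm at most $2$. Its Taylor polynomial is thus bounded, and so are its intermediate derivatives. Hence $g^l=e^{\mathrm i\omega(F_l-f_l)}$ has Hölder norm at most $C$ on the rescaled cube.

The piecewise Taylor approximation of $g^l$ at level $j\ge j_0$ therefore has error at most $C2^{-(j-j_0)s}$. Successive differences of these approximations show that the vector of values of $g^l$ is regular. By Lemma 2 and $M\preceq2I$, the candidate $M_0$ associated with $f_1,\dots,f_K$ satisfies

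$$m^*M_0m\le C\ell^3\alpha n.\tag{4}$$

*The linear term.* For every candidate $M$,

$$W^*MW-\|\varepsilon\|^2=m^*Mm+2\operatorname{Re}(m^*M\varepsilon)+\varepsilon^*(M-I)\varepsilon.$$

Let $Z_1$ be the maximum over candidates of $|\operatorname{Re}(m^*M\varepsilon)|/(m^*Mm)^{1/2}$, with $0/0=0$. Since $\|Mm\|^2\le2m^*Mm$, Hoeffding's inequality and (3) give

$$\mathbb EZ_1^2\le C(1+K\log|\mathcal N|)\le CKH\le C\alpha n.$$

*The quadratic term.* Let $Z_2$ be the maximum over candidates of $|\varepsilon^*(M-I)\varepsilon|$. For Hermitian $B$ with zero diagonal,

$$\mathbb Ee^{t\varepsilon^*B\varepsilon}\le e^{Ct^2\|B\|_F^2}\qquad\text{for }|t|\le c/\|B\|_{\rm op}.$$

This is the off-diagonal Hanson–Wright bound (Rudelson and Vershynin, 2013). It holds for independent bounded complex variables by the usual proof: decouple, then use Hoeffding's lemma twice to replace both copies of $\varepsilon$ by Gaussian vectors. Consequently, for at most $e^x$ such matrices, with $x\ge1$, $\|B\|_F\le R$ and $\|B\|_{\rm op}\le2$,

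$$\mathbb E\max_B|\varepsilon^*B\varepsilon|\le C(R\sqrt x+x).\tag{5}$$

Let $\Sigma$ be an average of $2^t$ matrices $E_f\Gamma E_f^*$. Pair its terms and keep one of each pair at random. The average $\Sigma'$ of the kept terms satisfies $\mathbb E\|\Sigma-\Sigma'\|_F^2\le2^{1-t}\|\Gamma\|_F^2$. For each tuple, fix a half which achieves this bound. By Lemma 1 and (3),

$$\|M(\Sigma)-M(\Sigma')\|_F\le C2^{-t/2}\sqrt n.$$

There are at most $\exp(C2^tH)$ such differences. By (5), their expected maximal contribution is at most $C(\sqrt{nH}+2^tH)\le C\alpha n$ when $2^t\le K$. The same bound holds for the last link $M(E_f\Gamma E_f^*)-M(0)$. Summing over $t$ gives $\mathbb EZ_2\le C\ell\alpha n$.

Finally,

$$-Z_1^2-Z_2\le n(\hat\tau_\omega-\tau_\omega^\circ)\le2m^*M_0m+Z_1^2+Z_2,$$

and (4) completes the proof. ∎

### A.3 Preliminaries for the theorems

*Integration over frequencies.* Averaging $D$ over $[0,2/x]$ and using Assumption 2 gives $\Lambda([x,\infty))\le Cx^{-\beta}$. Summing over dyadic bands, we obtain for $p>0$ and $\Omega\ge1$

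$$\int\min\big\{1,((1\vee\omega)/\Omega)^p\big\}\,\Lambda(d\omega)\le C\,\Omega^{-\min(p,\beta)}\log(2\Omega).\tag{6}$$

*Lower bounds.* We use the method of two priors (Tsybakov, 2009, Section 2.7.4). Suppose two priors induce data distributions at total variation distance at most $1/2$. Suppose also that, with probability tending to one, they produce admissible models whose targets lie on opposite sides of an interval of length $\Delta$. Then the risk is at least $c\Delta$ for large $n$.

Fix smooth functions $\varphi,\bar\varphi$ with values in $[0,1]$. The function $\varphi$ is supported in $[1/4,3/4]^a$ and equals $1$ on $[3/8,5/8]^a$. The function $\bar\varphi$ is supported in $(0,1)^a$ and equals $1$ on $[1/4,3/4]^a$. For a cube $Q$, a subscript $Q$ denotes the copy of a function rescaled to $Q$, and the *core* of $Q$ is the image of $[1/4,3/4]^a$. On a grid of side $\lambda$, we have $\|\lambda^s\sum_Q\pm\varphi_Q\|_s\le C$. We write $f_0(u)=u_1/2$.

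*The classical bounds.* Suppose $D$ does not vanish identically near zero. Choose a smooth $h$ on $[-1/2,1/2]$ with $\int h=0$ and $\iint k(y-y')h(y)h(y')>0$. Let $U$ be uniform, and let $Y$ have conditional density $1+f(u)h(y)$, with $\int f=0$.

Its conditional quantile is a smooth function of $f(u)$, so Assumption 1 holds when $\|f\|_s$ is small. The law of $Y$ is uniform, and $\mathcal S_A$ is a positive multiple of $\|f\|_2^2$.

- Comparing $f=t(u_1-1/2)$ for two values of $t$ near a small positive constant gives the lower bound $cn^{-1/2}$.
- Comparing $f=0$ with $f=c\lambda^s\sum_Q\pm(\partial_1\varphi)_Q$, with independent fair signs, gives $1+\chi^2\le\exp(Cn^2\lambda^{4s+a})$. The separation is $c\lambda^{2s}$, so the risk is at least $cn^{-4s/(4s+a)}$.

Because $\mathrm{MMD}^2_{\rm tot}$ is estimable at rate $n^{-1/2}$, any lower bound of larger order passes from $\tau$ to $\mathcal S_A$, and then to the normalized index. All models used below have $\mathrm{MMD}^2_{\rm tot}\ge c$. In the two-point argument above, $\mathrm{MMD}^2_{\rm tot}$ is constant. Upper bounds pass to the normalized index after truncating the estimated denominator at $c$.

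### A.4 Proof of Theorem 1

For the upper bound, combine (1), Proposition 2 and (6) with $\Omega=n^{s/a}$. Since $\beta\le2$, we have $\min(p,\beta)s/a=\min(1/2,\beta s/a)$.

The lower bound matches moments of the design density. Wu and Yang (2019) use this device for discrete distributions, and Aronow and Lopatto (2026) use priors on the design density for variance estimation.

*The priors.* Fix $\kappa>0$ and an integer $K>1+1/\kappa$. Take a grid with $\lambda^{-a}\asymp n^{1+\kappa}$ cubes. Let $w$ be uniform on $[1/2,3/2]$. By linear independence of monomials, there is a polynomial $g$, bounded by $1$ on this interval, such that

$$\mathbb E[wg(w)]>0,\qquad \mathbb E[w^jg(w)]=0\quad(2\le j\le K).$$

Under the prior $\pm$, draw independent pairs $(w_Q,\theta_Q)$ with $w_Q$ distributed as $w$. Given $w_Q$, set $\theta_Q=0$ with probability $(1\pm g(w_Q))/2$. Otherwise let $\theta_Q$ be a fair sign.

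The input density on $Q$ is $w_Q/\bar w\in[1/3,3]$, where $\bar w=\lambda^a\sum_Qw_Q$. The simulator is

$$F=f_0+c_0\lambda^s\sum_Qe_Q\varphi_Q,$$

where the $e_Q$ are independent signs of mean $\theta_Q$, redrawn at each run. It lies in $\mathcal C^s$ for small $c_0$.

*Separation.* We have

$$\tau=\frac{d_\lambda\lambda^a}{\bar w}\sum_Qw_Q\mathbf 1\{\theta_Q=0\},\qquad d_\lambda=\frac12\int D(2c_0\lambda^s\varphi)\ge c\lambda^{\beta s}.$$

Thus $\tau/d_\lambda$ converges in probability to $(1\pm\mathbb E[wg(w)])/2$.

*Indistinguishability.* Replace the inputs by a Poisson process of intensity $4nw_Q$ on $Q$. With probability tending to one it supplies $n$ independent observations. Reveal the sign used at each point, and put $x=4n\lambda^a$.

Given $(w_Q,\theta_Q)=(w,\theta)$, a cube contains $j$ points with signs $e_1,\dots,e_j$ with probability

$$e^{-xw}\frac{(xw)^j}{j!}\prod_{i\le j}\frac{1+\theta e_i}2.$$

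For $j\le1$, the two prior averages agree. For $j\ge2$, their absolute difference summed over signs is at most $2|\mathbb E[g(w)e^{-xw}(xw)^j]|/j!$. On expanding the exponential, all terms of total degree at most $K$ vanish. The total variation distance over all cubes is therefore at most

$$C\lambda^{-a}x^{K+1}\le Cn^{1-\kappa K}\to0.$$

The risk for $\tau$ is at least $cn^{-(1+\kappa)\beta s/a}$. As $\kappa$ is arbitrary, Appendix A.3 completes the proof. ∎

### A.5 Proof of Theorem 2

Here $s>a/4$ and $p=a/(2s)<\beta$. Fix $0<\kappa<(4s-a)/(8a(2s+3))$.

For $\omega>n^\kappa$, keep the statistic of Section 4.3. By Proposition 2 and the tail bound on $\Lambda$, the integrated error is at most

$$C(\log n)^3n^{-1/2-\kappa(\beta-p)}=o(n^{-1/2}).$$

For $\omega\le n^\kappa$, use (2) with the least $j_0$ such that $H\ge n^{1/4}$. Put $M=M(n^{-\kappa}\Gamma)$ and

$$\hat\tau_\omega=\frac1n\min_{v\in V_{j_0}}(W-v)^*M(W-v)=\frac1nW^*\widetilde MW.$$

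Then $0\preceq\widetilde M\preceq M$, the matrix $\widetilde M$ annihilates $V_{j_0}$, and $M-\widetilde M$ has rank at most $CH$.

We have $\|m_\omega\|_s\le Cn^{\kappa(s\vee1)}$. Taylor approximation gives $m=v+n^{\kappa(s\vee1)}H^{-s/a}g$, with $v\in V_{j_0}$ and $g$ regular. By Lemma 2,

$$m^*\widetilde Mm\le C\ell^3n^{\kappa(2s+3)}H^{1/2-2s/a}\sqrt n=o(\sqrt n).$$

The term $m^*\widetilde M\varepsilon$ has conditional variance at most $Cm^*\widetilde Mm$. By Lemma 1 and (3),

$$\mathbb E|\varepsilon^*(M-I)\varepsilon|\le Cn^{1/2-\kappa},\qquad \mathbb E\,\varepsilon^*(M-\widetilde M)\varepsilon\le Cn^{1/4}.$$

Hence $\mathbb E|\hat\tau_\omega-\tau_\omega^\circ|=o(n^{-1/2})$, uniformly for $\omega\le n^\kappa$.

The expansion follows from (1) and from

$$\widehat{\mathrm{MMD}}{}^2_{\rm tot}=\frac1n\sum_i\|\psi(Y_i)-\mu\|^2+O_{\mathbb P}(1/n).$$

Its summands are bounded and have mean $\mathcal S_A$. ∎

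### A.6 Proof of Theorem 3

**Upper bound.** For $s\ge2$ we have $\rho=\min(1/2,\beta s/a)$, and Theorem 1 applies.

For $s\le2$, let $P_h$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree less than $s$ on a grid of side $h$. We estimate $\|m_\omega\|_2^2$ by

$$\frac1{n(n-1)}\sum_{i\ne j}P_h(U_i,U_j)\cos\omega(Y_i-Y_j).$$

Put $w=(1\vee\omega)^{1/\min(s,1)}$, so that $\|m_\omega\|_s\le Cw^s$. The bias is $\|m_\omega-P_hm_\omega\|_2^2\le C(wh)^{2s}$. Hoeffding's decomposition bounds the variance by $C(n^{-1}+n^{-2}h^{-a})$. Optimizing $h$ and truncating the estimate to $[0,1]$ gives, for any $s>0$, an error of at most

$$Cn^{-1/2}+C\min\big\{1,(w^{a/2}/n)^{4s/(4s+a)}\big\}.\tag{7}$$

Now use $\tau=\int(1-\|m_\omega\|_2^2)\Lambda(d\omega)$ and (6) with $\Omega=n^{2\min(s,1)/a}$.

**Lower bound.** The kernel $k_\beta$ satisfies Assumption 2 because $1-\cos x\le2|x|^\beta$. Its first term gives Assumption 3. The first two terms of $\rho$ are covered by Appendix A.3.

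For $s\le1$, use the simulator of Appendix A.4 with uniform inputs. Choose $\lambda^{-a}\asymp n^2$ so that, with probability at least $1/2$, no cube holds two observations. On that event, the prior with all $\theta_Q=0$ and the prior with independent fair signs $\theta_Q$ give the same law of the data. Their values of $\tau$ are $d_\lambda$ and $0$. The risk is thus at least $cn^{-2\beta s/a}$, for every kernel satisfying Assumption 3.

It remains to treat $s\ge2$. The models built for $s=2$ have derivatives as small as we wish, so they also serve for $1\le s<2$. We will hide an oscillation of the conditional density behind a phase which is random at many scales.

*Step 1: the phase.* Fix $\kappa>0$ and an integer $T\ge(1+\kappa)/\kappa$. Take nested grids with sides $L_j=R^{j-T}$ for $0\le j\le T$. Here $R\ge4$ is a power of two, chosen so that $\lambda=L_0$ satisfies $\lambda^{-a}\asymp n^{1+\kappa}$. Then $R^a\le Cn^\kappa$. Let $\omega$ be the power of two with $C_0\le\omega\lambda^s<2C_0$.

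Call a level-$0$ cube *active* if it lies in the core of each of its strict ancestors. A fraction $2^{-aT}$ of the cubes is active. Put $B=\sum_{Q\text{ active}}\varphi_Q$ and

$$\Phi(u)=\sum_{Q\text{ of level }0}\frac{\phi_Q}{\omega}\bar\varphi_Q(u)+c_0\sum_{j=0}^T\sum_{Q\text{ of level }j}L_j^{s-1}\langle\zeta_Q,u-u_Q\rangle\bar\varphi_Q(u).$$

Here $u_Q$ is the center of $Q$, the $\phi_Q$ are uniform on $[0,2\pi]$, the $\zeta_Q$ are uniform on $[-1,1]^a$, and all are independent. Choosing $C_0$ large and $c_0$ small makes $\|\Phi\|_s$ as small as we wish.

*Step 2: the simulator.* Let $q\ge0$ be smooth, nonzero and supported in $[-1/8,1/8]$. For a small fixed $\delta>0$, consider the conditional density on $[-1/2,1/2]$

$$p_\Phi(y\mid u)=1+\delta B(u)\,\partial_y\big[\omega^{-1}q(y)\sin\omega(y-\Phi(u))\big].$$

We compare it with the density $1$, for which $\mathcal S_A=0$.

To check Assumption 1, take a smooth $q_1$ with values in $[0,1]$, supported in $[-3/8,3/8]$ and equal to $1$ on $[-1/4,1/4]$. With $x=y-\Phi(u)$, the density is the sum of three nonnegative parts:

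$$1-\tfrac12q_1(x),\qquad \tfrac12q_1(x)\mathbf 1_{|x|>1/4},\qquad \tfrac12\mathbf 1_{|x|\le1/4}\,\partial_x\big[x+2\delta B\,\omega^{-1}q(x+\Phi)\sin\omega x\big].$$

Their masses do not depend on $u$, so it suffices to realize each part by paths in $\mathcal C^s$.

- The quantiles of the first are smooth functions of $\Phi(u)$.
- The second is realized by $\Phi(u)$ plus an independent variable.
- The third is realized by $\Phi(u)+Z+v/\omega$, with $Z$ uniform on $[-1/4,1/4]$ and $v$ the solution of
$$v+2\delta B\,q(Z+\Phi+v/\omega)\sin(\omega Z+v)=0.$$

For small $\delta$, the implicit function $v(B,\Phi)$ has derivatives of every fixed order bounded uniformly in $Z$ and $\omega$. Hence $\|v/\omega\|_s\le C\lambda^{-s}/\omega\le C/C_0$. All paths take values in $[-1/2,1/2]$ and have small derivatives, so they lie in $\mathcal C^s$.

*Step 3: separation.* Put $h(y)=(q(y)-\mathrm iq'(y)/\omega)e^{\mathrm i\omega y}$, so that $p_\Phi=1+\delta B\operatorname{Re}(he^{-\mathrm i\omega\Phi})$. Uniformly in $u$,

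$$m_\omega(u)=\tfrac\delta2\Big(\int q\Big)B(u)e^{\mathrm i\omega\Phi(u)}+o(1).$$

Both $\{B=0\}$ and $\{B=1\}$ have measure at least $c$, so $\operatorname{Var}m_\omega(U)\ge c$. For the kernel $k_\beta$ this gives

$$\mathcal S_A\ge c\Lambda(\{\omega\})\ge c\,n^{-(1+\kappa)\beta s/a}/(\log n)^2.$$

*Step 4: the second moment.* Let $\Phi'$ be an independent copy of $\Phi$. The integral $\int h^2$ decays faster than any power of $\omega$. The divergence between the mixture over $\Phi$ and the null model therefore satisfies

$$1+\chi^2\le(1+o(1))\,\mathbb E\exp\Big(c_1n\int B^2\cos\omega(\Phi-\Phi')\Big),$$

with $c_1=\delta^2\|h\|_2^2/2\le2$.

We expand the exponential into charges, as in the sine-Gordon representation of a Coulomb gas (Fröhlich and Spencer, 1981). The expectation equals

$$\sum_{N\ge0}\frac{(c_1n/2)^N}{N!}\sum_{e\in\{\pm1\}^N}\int\Big|\mathbb Ee^{\mathrm i\omega\sum_ie_i\Phi(u_i)}\Big|^2\prod_{i=1}^NB(u_i)^2\,du_i.\tag{8}$$

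On the support of $B$, every $\bar\varphi_Q$ equals $\mathbf 1_Q$. Averaging over the $\phi_Q$ removes all configurations except those with $\sum_{u_i\in Q}e_i=0$ in every level-$0$ cube. For these neutral configurations, the squared modulus in (8) is

$$\prod_{j=0}^T\prod_{Q\text{ of level }j}\chi_j\Big(\sum_{u_i\in Q}e_iu_i\Big),\qquad \chi_j(x)=\prod_{l=1}^a\operatorname{sinc}^2(c_0\omega L_j^{s-1}x_l).$$

We have $0\le\chi_j\le1$, $\chi_j(0)=1$ and $\int\chi_j\le C(\omega L_j^{s-1})^{-a}$.

*Step 5: induction over scales.* For a cube $Q$, weight the nonempty neutral configurations in $Q$ as in (8), keeping only the factors of $Q$ and its descendants. Let $\nu_Q$ be the image of this measure under $\sum_ie_iu_i\in\mathbb R^a$. Then (8) equals $1+\nu_{[0,1]^a}(\mathbb R^a)$. For $Q$ of level $j\ge1$ with children $Q_1,\dots,Q_{R^a}$,

$$\nu_Q=\chi_j\cdot\big[(\delta_0+\nu_{Q_1})*\cdots*(\delta_0+\nu_{Q_{R^a}})-\delta_0\big].$$

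We claim that at level $j$ the density of $\nu_Q$ is at most $Cn^2L_j^a\chi_j$. At level $0$, a neutral configuration has at least two points. Integrating out one of them bounds the density by

$$\chi_0\sum_{N\ge2}\frac{(2n)^N\lambda^{a(N-1)}}{N!}\le Cn^2\lambda^a\chi_0.$$

If the claim holds at level $j$, then, because $s\ge2$,

$$\nu_Q(\mathbb R^a)\le Cn^2\omega^{-a}L_j^{-a(s-2)}\le C(n\lambda^a)^2\le Cn^{-2\kappa}.$$

The density at level $j+1$ is consequently at most

$$R^a\cdot Cn^2L_j^a\cdot(1+Cn^{-2\kappa})^{R^a}\chi_{j+1}\le Cn^2L_{j+1}^a\chi_{j+1}.$$

There are only $T$ steps, so the claim follows. At level $T$ it gives $\chi^2\to0$. Step 3 and the arbitrariness of $\kappa$ complete the proof. ∎

### A.7 Proof of Theorem 4

Appendices A.3 and A.6 cover the first two terms of $\rho'$ and the case $s\le1$. Let $s>1$, and choose $\kappa$, $K$ and $\lambda$ as in Appendix A.4. With probability tending to one, no cube holds more than $K$ observations. We match moments of the simulator noise, following Lepski et al. (1999).

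*Two noise distributions.* For a small fixed $\epsilon>0$, there is a polynomial $h$ on $[-1,1]$, bounded by $C_K\epsilon^2$, whose moments of orders $0,\dots,K$ equal those of $\frac12(\delta_\epsilon+\delta_{-\epsilon})-\delta_0$. Put $\gamma=2C_K\epsilon^2$. The probability measures

$$\pi_0=(1-\gamma)\delta_0+(\gamma/2+h)\,dx,\qquad \pi_1=\tfrac{1-\gamma}2(\delta_\epsilon+\delta_{-\epsilon})+(\gamma/2)\,dx$$

on $[-1,1]$ then have the same first $K$ moments.

*The priors.* Under both priors, draw independent polynomials $P_Q$ of degree $K$ in the rescaled variable on $Q$, with independent standard normal coefficients. Put $v=\lambda^sn^{-1/a-2\kappa}$ and

$$F=f_0+\frac{\lambda^s}{\log n}\sum_QP_Q\bar\varphi_Q+vZ\sum_Q\varphi_Q.$$

The noise $Z$ has law $\pi_0$ or $\pi_1$ and is redrawn at each run. The model is admissible with probability tending to one.

Under $\pi_0$ we have $\tau\le C\epsilon^2v^\beta$, and under $\pi_1$ we have $\tau\ge c\epsilon^\beta v^\beta$, with constants independent of $\epsilon$. Since $\beta<2$, a small $\epsilon$ gives a separation of order $v^\beta$.

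*Indistinguishability.* Let $x_i$ be the rescaled position of $U_i$ in its cube. Let $D_i$ be the product of $|x_i-x_j|$ over the other points of that cube. For $0<a'<a$,

$$\mathbb ED_i^{-a'}\le(1+C\lambda^a)^n\le C.$$

Taking $a'$ close to $a$, Markov's inequality shows that $\min_iD_i\ge t:=n^{-1/a-\kappa}$ with probability tending to one.

Condition on a design with this property and at most $K$ points per cube. In each cube the Lagrange polynomials

$$\prod_{j\ne i}\frac{\langle x-x_j,x_i-x_j\rangle}{|x_i-x_j|^2}$$

have coefficients bounded by $C/t$. The evaluation matrix thus has a right inverse of norm at most $C/t$. Hence the vector $(P_Q(x_i))_i$ has covariance at least $ct^2I$, and contains an independent Gaussian summand of that covariance.

The data are determined by the values $P_Q(x_i)+v\lambda^{-s}(\log n)\varphi(x_i)Z_i$. Expand the density of the Gaussian summand to order $K$ and use the matching moments. The total variation distance is at most

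$$Cn\Big(\frac{v\log n}{\lambda^st}\Big)^{K+1}=Cn(n^{-\kappa}\log n)^{K+1}\to0.$$

The risk for $\tau$ is at least $cv^\beta$. Letting $\kappa$ tend to zero gives the exponent $\beta(s+1)/a$. ∎

### A.8 Proof of Proposition 1

*Upper bound.* For a probability measure $\pi$ on $\mathcal C^s$, consider the score

$$S_\pi(u,y)=\int|G(y)-G(f(u))|\,\pi(df)-\frac12\iint|G(f(u))-G(f'(u))|\,\pi(df)\pi(df').$$

This score is proper (Gneiting and Raftery, 2007), so $\xi=1-6\inf_\pi\mathbb ES_\pi(U,Y)$.

Since $G$ is Lipschitz, each $S_\pi$ is an average over a class with sup-norm entropy at most $C\delta^{-a/s}$. By Dudley's bound, replacing the expectation by an empirical mean costs at most $Cn^{-\min(1/2,s/a)}\log n$, uniformly in $\pi$. Replacing $G$ by the empirical distribution function costs a further $Cn^{-1/2}$.

*Lower bound.* The two-point argument of Appendix A.3 keeps $G$ fixed and gives $cn^{-1/2}$.

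For $s<a/2$, use the priors of Appendix A.4. Since $s\ge1$, a small $c_0$ ensures that $\partial_1F\in[1/4,3/4]$. The density of $Y$ is then at most $12$.

Let $\bar G$ be the distribution function of $Y$ when all $w_Q=1$ and all $\theta_Q=0$. Its density lies between two positive constants on $[0,1/2]$. Under either prior, $\bar wG(y)$ has mean $\bar G(y)$ and is a sum of $\lambda^{-a}$ independent terms bounded by $2\lambda^a$. Therefore $\sup_y\mathbb E|G(y)-\bar G(y)|\le C\lambda^{a/2}=o(\lambda^s)$.

Up to $o_{\mathbb P}(\lambda^s)$, the target $\mathbb E|G(Y)-G(Y')|$ thus equals

$$\frac1{2\bar w}\sum_Qw_Q\mathbf 1\{\theta_Q=0\}\int_Q\big[\bar G(f_0+c_0\lambda^s\varphi_Q)-\bar G(f_0-c_0\lambda^s\varphi_Q)\big].$$

The integrals are deterministic and of order $\lambda^{s+a}$. Chebyshev's inequality gives a separation $c\lambda^s$ between the two priors, which are indistinguishable by Appendix A.4. ∎
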